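# Ordering Defaults in the Monotone Model: Brute Force Is Optimal under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study networks of debts and credit default swaps in the *monotone model* of Papp and Wattenhofer, where banks announce their recovery rates one at a time and the contracts of a defaulting bank are frozen. A system of $n$ banks stabilizes after $O(n^2)$ steps in this model, and it is known to be NP-hard to find the smallest or largest number of defaults over all orderings of the announcements.

We determine the exponent of these problems. Up to a factor polynomial in the input length, exhaustive search solves them in time $2^{(1/2+o(1))n^2}$. For weights given in binary, the constant $1/2$ cannot be lowered unless the Strong Exponential Time Hypothesis (SETH) fails. We obtain an equally tight trade-off between running time and approximation ratio. If all weights are 1 or 2, the Exponential Time Hypothesis (ETH) still excludes time $2^{o(n^2)}$. The same lower bounds apply to a single bank that decides whether to default immediately, and deciding whether a bank can secure a given recovery rate against the worst ordering is PSPACE-complete. Unconditionally, we construct systems where every ordering takes $\binom n2$ steps, and systems with $2^{n^2/2-O(n)}$ outcomes.

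## 1 Introduction

When a bank fails, the size of the damage is rarely known at once. The bank reports what portion of its obligations it can pay, and it revises this figure when its own debtors fail later. Meanwhile, other contracts are settled on the basis of the latest report. The outcome of a crisis can therefore depend on the order of the announcements.

Papp and Wattenhofer [15] study this dependence in networks of debts and credit default swaps (CDSs). Since their basic process can run forever, they also design a *monotone model*, in which recovery rates only decrease and every system of $n$ banks stabilizes in $O(n^2)$ steps. They show that the best and worst orderings remain NP-hard to find. They also raise the question whether a single bank faces a hard timing problem in this model.

These results leave room for much better algorithms than exhaustive search. Every bank defaults at most once, so there are only $2^n$ sets of defaulting banks and $2^{O(n\log n)}$ orders in which they can fail. Is it enough for an authority to examine these? Does an approximate answer help? Can a well-chosen ordering at least finish quickly?

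We show that the revisions, rather than the defaults, are the main source of complexity. After each default, every earlier defaulter may or may not revise its report before the next default occurs. We construct systems where almost all of these $\binom n2$ decisions act as independent variables of a satisfiability instance. Our results are as follows, with factors polynomial in the input length omitted.

- *Number of outcomes*: A system has at most $2^{n^2/2+O(n\log n)}$ final states. A single bank can have $2^{n^2/2-O(n)}$ final recovery rates, even if the banks always default in the same order.
- *Stabilization time*: There are acyclic systems where every ordering takes exactly $\binom n2$ steps, which is the maximum for acyclic systems.
- *Best and worst ordering*: Let $\rho=Cn^\gamma$, for fixed rationals $C\ge1$ and $0\le\gamma<1$. The smallest and the largest number of defaults can be $\rho$-approximated in time $2^{(1/2+o(1))(n/\rho)^2}$. Under SETH, the constant $1/2$ is optimal for weights in binary. Under ETH, the order of the exponent is optimal already for weights 1 and 2.
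- *Defaulting strategies*: The bounds for $\rho=1$ also hold for deciding whether a bank should default immediately, in both the best and the worst case. Deciding whether it can guarantee a given recovery rate is PSPACE-complete.

The hardness constructions use exponentially small losses, so they rely on the exact recovery rates that the model prescribes. We do not know whether the constant $1/2$ is also optimal for bounded weights.

## 2 Related Work

Clearing in debt networks goes back to Eisenberg and Noe [6], and the greatest clearing vector can be found by solving at most $n$ linear systems [16]. Schuldenzucker, Seuken and Battiston [17] show that approximate clearing with CDSs is PPAD-complete. Later work studies strong approximation [10], explicit approximation thresholds [2, 5], and the choice of the best equilibrium [14]. These results concern equilibria, and do not involve an ordering. The idea of doing arithmetic with recovery rates comes from [10, 17]; our gates must in addition act in a forced order. PSPACE-completeness is known for a different sequential process, the swapping of debts [7].

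The closest work is [15], which to our knowledge has the best previous bounds for the monotone model. Its reductions use a constant number of banks per variable and clause, so they exclude time $2^{o(n)}$ under ETH. Its example with $\Omega(n^2)$ steps also has orderings of linear length. Its hardness result for a single bank uses an exponentially long process, and does not apply to the monotone model.

Superexponential lower bounds under ETH are known for several problems on $n$-vertex graphs. They exclude time $n^{o(n)}$ for subgraph isomorphism [4], and time $2^{o(n^2)}$ for list edge coloring [11]. Explicit constants in such exponents are more delicate: a fine-grained reduction proving an $\alpha^{n^2}$ bound for edge coloring under SETH would refute SETH [12]. Unlike a simple graph, a system of $n$ banks can have a description much longer than $n^2$ bits.

We borrow two tools from this literature. The compression of a formula in Appendix A.5 adapts Chen's Chinese remainder reduction for orthogonal vectors [3], which builds on Williams [18]. The layout in Appendix B.1 is a form of harmonious coloring [13], similar to the groupings in [4].

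## 3 Model Definition

### 3.1 Banks and contracts

A system has $n$ banks, and bank $v$ has external assets $e_v\ge0$. It also has an announced *recovery rate* $r_v\in[0,1]$, which is initially 1. We call $y_v=1-r_v$ its *loss*. The set of banks *in default* is $D=\{v:r_v<1\}$.

A *debt* of weight $\delta$ from $u$ to $v$ is a liability of $\delta$. A *CDS* of weight $\delta$ from $u$ to $v$ on a third bank $w$ is a liability of $\delta y_w$; we say that $u$ writes it and $v$ holds it. The current liabilities from $u$ to $v$ add up to $l_{u,v}$, and $l_u=\sum_v l_{u,v}$. The notation $e_v=\infty$ means that $e_v$ is the total weight of the outgoing contracts of $v$, so $v$ never defaults.

A system is *acyclic* if the arcs from debtors to creditors form no directed cycle. It has *small weights* if all weights are 1 or 2, and all external assets are 0, 1 or $\infty$. In general, the input consists of rationals in binary, and has length $L\ge n$.

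### 3.2 The monotone model

The model of [15, Section 6] combines two rules. By *liability freezing*, the liability on a CDS is fixed forever once its writer or its holder defaults. By *optimistic updates*, banks outside $D$ are assumed to pay in full. Formally, let $R(a,l)=1$ if $a\ge l$, and $R(a,l)=a/l$ otherwise. The *tentative rates* are the greatest solution in $[0,1]^n$ of

$$\bar r_v=R\Big(e_v+\sum_{u\notin D}l_{u,v}+\sum_{u\in D}\bar r_u\,l_{u,v}\,,\ l_v\Big).\tag{1}$$

Note that payments are computed from tentative rates, while CDS liabilities are computed from announced rates.

A bank is *updatable* if $r_v\ne\bar r_v$. In a *step*, one updatable bank announces $r_v:=\bar r_v$. We call its first step its *default*, and its later steps *corrections*. A *state* consists of the announced rates and the current liabilities, and an *ordering* is a maximal sequence of steps. By [15, Theorems 11 and 12], announced rates never increase, and every ordering has $O(n^2)$ steps.

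### 3.3 Complexity assumptions

We use SETH and ETH [8] in the forms given by the sparsification lemma [9]. Under SETH, for every $\varepsilon>0$ there are $k$ and $c$ such that $k$-SAT with $N$ variables and at most $cN$ clauses cannot be solved in time $O(2^{(1-\varepsilon)N})$. Under ETH, 3-SAT with $N$ clauses cannot be solved in time $2^{o(N)}$. By repeating literals, we assume that all clauses have full width.

## 4 Basic Properties

### 4.1 Phases and exhaustive search

Let *phase* $j$ be the time between the $j$-th default and the next one, or the end of the process. For $v\in D$, equation (1) only involves frozen liabilities and tentative rates of banks in $D$. Hence these rates are constant during a phase, as observed in [15]. Each bank makes at most one correction per phase, and the order of the corrections within a phase is irrelevant.

**Lemma 1.** *For $1\le d\le n$, at most $2^{d^2/2+O(d\log n)}$ reachable states have at most $d$ defaults. These states, their tentative rates, and the steps between them can be listed in time $2^{d^2/2+O(d\log n)}L^{O(1)}$.*

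**Proof.** A state in phase $j$ is determined by the sequence of the $j$ defaulting banks and, for each $i\le j$, the subset of the first $i$ of them that made a correction in phase $i$. This gives at most $n^j2^{j(j+1)/2}$ possibilities.

It remains to bound the size of the numbers. Scale the input to integers. The tentative rates on $D$ are the unique optimum of a linear program [6]: maximize their sum, subject to $0\le\bar r_v\le1$ and to $l_v\bar r_v$ being at most the assets in (1).

Suppose that all announced rates and all tentative rates on $D$, up to phase $j<d$, have a common denominator of $\beta$ bits. Then the next default announces a number of $O(\beta+L)$ bits. The next linear program has at most $d$ variables and coefficients of $O(\beta+L)$ bits. By Cramer's rule, $O(d(\beta+L))$ bits suffice for a common denominator up to phase $j+1$. Thus all numbers have $2^{O(d\log n)}L$ bits, and we can simulate every possibility within the claimed time. ∎

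### 4.2 Dependence on the timing of corrections

The factor $2^{d^2/2}$ in Lemma 1 comes entirely from corrections. To show that it is necessary, we use systems where the order of the defaults is fixed.

A *cascade of length $K$* is an acyclic system with a source, a sink, and banks $g_1,\dots,g_K$, such that in every ordering exactly $g_1,\dots,g_K$ default, in this order. The source has assets $\infty$, and the sink has no outgoing contracts. Bank $g_1$ has no assets and owes 1 to the sink. A bank of the cascade is *settled* if it never makes a correction, and we then say that it *stores* its final loss. This number may depend on the ordering.

Call an affine function of bits *positive* if it has integer coefficients and is at least 1 on every bit vector.

**Lemma 2.** *Let $F_1,\dots,F_q$ be positive affine functions of $\binom{m-1}2$ bits, where $m\ge3$. In polynomial time we can compute an integer $W\ge4\sum_s\max F_s$, and then, for any given rational $0<\xi\le1/6$, a cascade of length $m+O(q)$ with the following property. Every ordering determines a bit vector $x$, every $x$ arises from some ordering, and the cascade stores numbers $\tilde F_s/W$ with $|\tilde F_s-F_s(x)|\le\xi$.*

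The construction is a path of debts $b_m\to\dots\to b_1$, whose banks default in the order $b_1,\dots,b_m$. Each default causes a far larger loss than the previous one, and this loss spreads to all earlier banks of the path. On the scale of the $j$-th loss, the announced loss of $b_i$ is therefore close to 1 if $b_i$ has made a correction since $b_j$ defaulted, and close to 0 otherwise. The default of $b_{j+1}$ records all these $j-1$ bits at once, by freezing its CDSs. The proof is in Appendices A.1–A.3.

**Theorem 3.** *Every system has at most $2^{n^2/2+O(n\log n)}$ final states. There are cascades on $n$ banks where one bank has $2^{n^2/2-O(n)}$ different final recovery rates.*

**Proof.** The upper bound is Lemma 1. For the lower bound, apply Lemma 2 to the single function $1+\sum_i2^ix_i$, with $\xi=1/6$. Then $n=m+O(1)$, and different bit vectors give different stored numbers. ∎

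## 5 Results

### 5.1 Stabilization time

Lemma 13 of [15] gives a system with an ordering of length $\Omega(n^2)$. That system contains only debts, so its corrections influence nothing, and postponing them to the end gives at most $2n$ steps. With CDSs, every correction can be made compulsory.

**Theorem 4.** *Every ordering has at most $\binom n2+2n$ steps, and at most $\binom n2$ steps if the system is acyclic. For every $n\ge2$, there is an acyclic system where every ordering has exactly $\binom n2$ steps.*

**Proof.** There are at most $n$ defaults, and at most $j$ corrections in phase $j$. This gives the first bound. In an acyclic system, some bank has no outgoing contracts, and the default of a bank does not change its own tentative rate. Hence there are at most $n-1$ defaults, and at most $j-1$ corrections in phase $j$.

For the construction, take banks $b_0,\dots,b_{n-1}$. Bank $b_1$ owes 2 to $b_0$. For $j\ge2$, bank $b_j$ owes 1 to $b_{j-1}$, and writes to $b_0$ a CDS of weight 1 on each of $b_1,\dots,b_{j-1}$. Bank $b_j$ has external assets $e_j$, where $e_0=e_1=0$. The last bank has one further unit in place of an incoming debt. As long as $b_j$ receives its incoming unit, for $j\ge2$, it can default exactly when the losses of $b_1,\dots,b_{j-1}$ add up to more than $e_j$.

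Call a sequence of steps *regular* if the defaults occur in the order $b_1,b_2,\dots$, and no correction is pending at any default. We choose the $e_j$ inductively. Given $e_1,\dots,e_j$, all regular sequences have the same frozen liabilities in phase $j$. They thus have the same tentative losses $Y_{ij}=1-\bar r_{b_i}$ for $i\le j$.

The default of $b_j$ strictly lowers every payment along the path to $b_1$. Hence $Y_{ij}>Y_{i,j-1}$ for all $i\le j$, where $Y_{j,j-1}=0$. We set

$$e_{j+1}=\sum_{i\le j}Y_{ij}-\frac12\min_{i\le j}\,(Y_{ij}-Y_{i,j-1})>0.$$

In a regular sequence, $b_{j+1}$ then becomes updatable exactly when $b_j$ has defaulted and all $j-1$ corrections of phase $j$ have been made. So no step can break regularity, and every ordering has $\sum_{j=1}^{n-1}j=\binom n2$ steps. ∎

### 5.2 Outcomes with the fewest and the most defaults

A large number of outcomes does not by itself make the search difficult. We also need the system to check the recorded bits against a formula.

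A *tester* for a formula $\varphi$ is a cascade whose last two banks $z$ and $\bar z$ are settled and store numbers with sum 1. We require that every ordering is either *accepting*, with $y_z\ge3/5$, or *rejecting*, with $y_z\le2/5$. Furthermore, an accepting ordering must exist if and only if $\varphi$ is satisfiable.

**Lemma 5.** *The following testers can be constructed in polynomial time.*

*(a) For fixed $k$ and $c$, and a $k$-CNF formula with $N$ variables and at most $cN$ clauses: a tester of length $\sqrt{2N}+O(N^{1/4}\log N)$.*

*(b) For a 3-CNF formula with $N$ clauses: a tester of length $O(\sqrt N)$ with small weights.*

The difficulty in (a) is that the variables already use $\sqrt{2N}$ banks, so only $o(\sqrt N)$ banks remain for all the clauses. We compress the formula into one polynomial equation in $O(N^{1/4})$ affine functions, using $o(N)$ extra bits. Lemma 2 evaluates the functions, and a short circuit of banks checks the equation. Part (a) is proved in Appendix A, and part (b) in Appendix B.

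We can now prove our main result. Fix rationals $C\ge1$ and $0\le\gamma<1$, and let $\rho=Cn^\gamma$. A *$\rho$-approximation* is a number in $[\mathrm{OPT},\rho\,\mathrm{OPT}]$ for a minimum, and in $[\mathrm{OPT}/\rho,\mathrm{OPT}]$ for a maximum. The case $\rho=1$ is the exact problem.

**Theorem 6.** *The smallest and the largest number of defaults over all orderings can be $\rho$-approximated in time*

$$2^{(1/2+o(1))\,(n/\rho)^2}\,L^{O(1)}.$$

*Under SETH, neither can be $\rho$-approximated in time $2^{(1/2-\varepsilon)(n/\rho)^2}L^{O(1)}$ for any $\varepsilon>0$, even in acyclic systems.*

**Proof.** Let $d=\lceil n/\rho\rceil$, and list the states with at most $d$ defaults by Lemma 1. Since $\log n=o(d)$, this takes the claimed time. If a listed state is final, then we know the minimum. Otherwise the minimum exceeds $d$, and $n$ is a $\rho$-approximation. For the maximum, the list gives us $\min(\mathrm{OPT},d)\ge\mathrm{OPT}/\rho$.

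For the lower bound, take the tester of Lemma 5(a), and let $K$ be its length. Let $n$ be the smallest integer with $n/\rho\ge K+3$. Since $n/\rho$ grows by at most 1 when $n$ does, we have $n/\rho\le K+4$. Moreover, $n$ is polynomial in $K$.

Add $n-K-2$ banks, each of which has external assets 1 and writes to the sink a CDS of weight 2 on $\bar z$. They do not influence the tester. They all survive in an accepting ordering, and all default in a rejecting one. Thus the minimum is $K$ if the formula is satisfiable, and $n-2$ otherwise. If we use $z$ in place of $\bar z$, then the maximum is $n-2$ if the formula is satisfiable, and $K$ otherwise.

As $n-2\ge\rho(K+3)-2>\rho K$, a $\rho$-approximation distinguishes the two cases. We have $(n/\rho)^2=(2+o(1))N$ and $L=N^{O(1)}$. The faster algorithm would therefore decide satisfiability in time $2^{(1-2\varepsilon+o(1))N}$ for all $k$ and $c$, contradicting SETH. ∎

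The quadratic exponent does not depend on large numbers in the input.

**Theorem 7.** *Under ETH, neither the smallest nor the largest number of defaults can be $\rho$-approximated in time $2^{o((n/\rho)^2)}$, even in acyclic systems with small weights.*

**Proof.** Use Lemma 5(b) in the previous reduction. The added banks have small weights, and now $(n/\rho)^2=O(N)$. ∎

### 5.3 Individual defaulting strategies

Finally, consider a bank $v$ that wants to maximize its own final recovery rate. Papp and Wattenhofer show that $v$ can profit from defaulting first [15, Theorem 15]. They suggest that its timing problem may be hard with respect to the best-case or the worst-case ordering of the other banks.

We formalize this as follows. Before each step, if $v$ is updatable, then it either takes the step or passes. It may only pass if another bank is updatable. If $v$ does not take the step, a scheduler selects one of the other updatable banks. Both see the entire history. The scheduler maximizes the final rate of $v$ in the *best case*, and minimizes it in the *worst case*.

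**Theorem 8.** *In both the best and the worst case, one can decide in time $2^{n^2/2+O(n\log n)}L^{O(1)}$ whether defaulting in the first step is optimal for $v$. Even in acyclic systems, SETH excludes time $2^{(1/2-\varepsilon)n^2}L^{O(1)}$ for every $\varepsilon>0$, and ETH excludes time $2^{o(n^2)}$ for small weights.*

**Proof.** The upper bound is backward induction on the states of Lemma 1.

For the lower bounds, add to a tester a bank $v$ with $e_v=1$ and a debt of 2 to the sink. It writes to the sink a CDS of weight 1 on $g_1$. It also holds a CDS of weight 1 from the source on a bank $w\in\{z,\bar z\}$. Initially, only $v$ and $g_1$ are updatable.

If $v$ defaults at once, both CDSs are frozen at 0, and its final rate is $1/2$. If $v$ passes, then $g_1$ defaults and $l_v$ rises to 3. Now $v$ obtains $1/3$ by defaulting before $w$, and $(1+y_w)/3$ by waiting for $w$, which it can always do. The latter is at least $8/15$ if $y_w\ge3/5$, and at most $7/15$ if $y_w\le2/5$.

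In the best case, take $w=z$. Then passing is strictly better if the formula is satisfiable, and strictly worse otherwise. In the worst case, take $w=\bar z$, and the opposite holds. Both lower bounds now follow from Lemma 5. ∎

In this construction, $v$ makes only one announcement. If $v$ also has corrections to time, then it plays a game of many rounds against the scheduler. We prove the following in Appendix C.

**Theorem 9.** *It is PSPACE-complete to decide whether $v$ can guarantee a final recovery rate of at least a given rational number in the worst case, even in acyclic systems.*

## Appendix A. The tester construction

We list the banks of a cascade in their intended order of default. Each bank after $g_1$ writes to the sink a CDS on its predecessor in this order, called its *trigger*. To verify the order, we check two things, assuming that no bank has defaulted out of turn so far. A bank must be solvent until its predecessor defaults, and insolvent afterwards.

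We write $a\pm b$ for a number within distance $b$ of $a$.

### A.1 Arithmetic gates

A *gate* is a bank whose only outgoing contract is its trigger, of weight $\delta$. Its assets $a$ consist of external assets and of CDSs from the source on earlier settled banks. It has no liabilities before its predecessor defaults, and it does not influence earlier banks.

If $a=0$, then the gate defaults with loss 1 after any predecessor, and we call it *blank*. If the predecessor stores $p$ and $a<\delta p$, then the gate defaults with loss $1-a/(\delta p)$. In both cases the gate is settled.

**Lemma 10.** *Suppose that a cascade stores $u,v\in(0,1)$. By appending $O(1)$ gates with small weights, we can make its last bank store any of*

$$\tfrac12,\quad u,\quad 1-u,\quad u/2,\quad u+v,\quad u-v,\quad u/v,\quad uv,$$

*provided that the result lies in $(0,1)$ in every ordering. With rational external assets, we can also store any rational constant in $(0,1)$.*

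**Proof.** After a blank gate, a gate with assets $a<\delta$ stores $1-a/\delta$. With $\delta\in\{1,2\}$, this gives the constants, as well as $1-u$, $1-u/2$ and $1-(u+v)$. Complementing again gives $u$, $u/2$ and $u+v$. Next, $u-v=1-((1-u)+v)$.

After a copy of $v$, a gate with assets $u$ and $\delta=1$ stores $1-u/v$, which gives the quotient. For the product, compute

$$w=\frac{1/2}{1/2+v/2}=\frac1{1+v}\qquad\text{and}\qquad\frac{u/2}{w}-\frac u2=\frac{uv}2,$$

and add the result to itself. All intermediate values lie in $(0,1)$. ∎

### A.2 The path gadget

The *path gadget* has banks $b_1,\dots,b_m$. They appear in this order in the cascade, possibly with other banks between them. Bank $b_j$ owes 1 to $b_{j-1}$, where $b_0$ is the sink. Bank $b_m$ has external assets 1, and the others have none. Besides its trigger, a path bank may write *hedged* CDSs to later banks: for each of these, it holds a CDS from the source with the same weight and on the same bank.

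While $b_j$ and all later banks are outside $D$, the liabilities of $b_j$ exceed its assets by exactly the liability on its trigger. So $b_j$ becomes insolvent exactly when its predecessor defaults. Let $\lambda_j$ be its frozen trigger liability, and let $\mu_j$ be the total frozen liability on the hedged CDSs that it writes.

*Period* $j$ is the time when the path banks in default are exactly $b_1,\dots,b_j$. A path bank is *fresh* if it has made an announcement in the current period; this includes $b_j$ itself. Fix $0<\eta\le1/(200m)$ and an integer $T>m$, and let $\alpha_j=\eta^{T-j}\le\eta$.

**Lemma 11.** *Suppose that $b_1,\dots,b_j$ have defaulted in turn, with $(1-2m\eta)\alpha_i\le\lambda_i\le\alpha_i$ and $\mu_i\le\eta$ for all $i\le j$. Then in period $j$, the tentative loss $Y_{ij}=1-\bar r_{b_i}$ of each $b_i$ with $i\le j$ satisfies*

$$(1-4m\eta)\,\alpha_j\le Y_{ij}\le(1+2\eta)\,\alpha_j.\tag{2}$$

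*If $b_i$ is fresh, then $y_{b_i}/\alpha_j=1\pm4m\eta$. Otherwise $b_i$ is updatable, and $0<y_{b_i}/\alpha_j\le2\eta$.*

**Proof.** Put $Y_{j+1,j}=0$. Bank $b_i$ has assets $1-Y_{i+1,j}+\mu_i$ and liabilities $1+\lambda_i+\mu_i$. Hence

$$Y_{ij}=\frac{\lambda_i+Y_{i+1,j}}{1+\lambda_i+\mu_i}=\sum_{h=i}^j\lambda_h\prod_{t=i}^h\frac1{1+\lambda_t+\mu_t}.$$

This is at most $\sum_{h\le j}\alpha_h\le\alpha_j/(1-\eta)\le(1+2\eta)\alpha_j$. The last term alone is at least $\lambda_j(1+2\eta)^{-m}\ge(1-2m\eta)^2\alpha_j$. This proves (2), and the claim on fresh banks.

The formula also shows that $Y_{ij}$ strictly increases with $j$. A bank that is not fresh has announced loss $Y_{ih}$ for some $i\le h<j$. It is thus updatable, and its loss is at most $2\alpha_{j-1}=2\eta\alpha_j$. ∎

### A.3 Recording the corrections

**Proof of Lemma 2.** Index the bits as $x_{ij}$, with $1\le i<j\le m-1$. Write $F_s=F_s^+-F_s^-$, where both parts have nonnegative integer coefficients and positive constant terms. Let $W$ be four times the sum of all coefficients and constant terms of all these parts. Set $T=m+1$ and $\eta=\xi/(200mW)$.

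The cascade begins with $g_1,b_1,\dots,b_m$. The trigger of $b_1$ has weight $\alpha_1$, and the other triggers on the path have weight $1/\eta$. For each of the $2q$ functions

$$G=F_s^\pm/W=c_0+\sum_{i<j}c_{ij}x_{ij},$$

we append a blank gate and then a *collector*. The collector has external assets $\eta^Tc_0$, and its only outgoing contract is a trigger of weight $\eta^T$. For each $i<j$, bank $b_{j+1}$ writes to the collector a hedged CDS of weight $\eta^jc_{ij}$ on $b_i$.

We first check the assumptions of Lemma 11. The hedged CDSs have total weight at most $\eta$, so $\mu_j\le\eta$. Throughout period $j$, the loss of $b_j$ is $\lambda_j/(1+\lambda_j+\mu_j)$. Therefore

$$\lambda_1=\alpha_1,\qquad\lambda_{j+1}=\frac{\lambda_j}{\eta\,(1+\lambda_j+\mu_j)}.$$

By induction, $(1+2\eta)^{-(j-1)}\alpha_j\le\lambda_j\le\alpha_j$, which suffices.

Let $x_{ij}=1$ if $b_i$ is fresh at the end of period $j$, and $x_{ij}=0$ otherwise. In period $j$, any subset of $b_1,\dots,b_{j-1}$ can make a correction before $b_{j+1}$ defaults. So every vector $x$ arises. By Lemma 11, the CDS for the term $c_{ij}x_{ij}$ is frozen at

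$$\eta^jc_{ij}\,y_{b_i}=\eta^Tc_{ij}\,(x_{ij}\pm4m\eta).$$

Once $b_m$ has defaulted, the tentative rates on the path no longer change, and they are at least $1-2\eta$ by (2). From then on, the collector has constant assets $\eta^T\tilde G$, where $\tilde G=G(x)\pm6m\eta$. Since $1/W\le G(x)\le1/4$, we have $0<\tilde G<1$. So the collector defaults in turn, is settled, and stores $1-\tilde G$.

Finally, Lemma 10 lets us subtract the values of the two collectors of $F_s$. This gives $\tilde F_s/W$, where $|\tilde F_s-F_s(x)|\le12m\eta W\le\xi$. The difference is positive because $F_s(x)\ge1$. All numbers in the construction have polynomially many bits. ∎

### A.4 Checking an equation

The stored values are only approximate, so we test equality up to a tolerance.

**Lemma 12.** *Suppose that a cascade stores positive numbers $\theta\le1/8$ and $u_1,v_1,\dots,u_t,v_t$, with $\sum_s(u_s+v_s)\le1/2$. Let $\Delta=\sum_s(u_s-v_s)^2$. We can append $O(t)$ gates with small weights, ending in $z$ and $\bar z$, such that $y_z+y_{\bar z}=1$, with $y_z\ge3/5$ if $\Delta\le\theta$ and $y_z\le2/5$ if $\Delta\ge4\theta$.*

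**Proof.** Use Lemma 10 to compute $4\theta+\sum_s(u_s^2+v_s^2)$, which is at most $3/4$. Subtract $2\sum_su_sv_s$ to obtain $4\theta+\Delta$. Let $z$ store $3\theta/(4\theta+\Delta)$, and let $\bar z$ store its complement.

To place these two banks next to each other, first compute $y=3\theta/(4\theta+\Delta)$ and $y^2$. Let $z$ store a copy of $y$. Then let $\bar z$ be a gate with assets $y^2$ and $\delta=1$, which stores $1-y^2/y=1-y$. ∎

**Lemma 13.** *Let $k$ be fixed. Let $P$ and $Q$ be nonempty sums of products, where each product consists of $k$ positive affine functions of $\binom{m-1}2$ bits, with $q$ factors in total. In polynomial time we can extend the cascade of Lemma 2 to one of length $m+O(q)$ that ends in $z$ and $\bar z$, such that an ordering is accepting if $P(x)=Q(x)$, and rejecting otherwise.*

**Proof.** Apply Lemma 2 to the $q$ factors, with $\xi=1/(6qW^{k-1})$. The stored numbers $\tilde F_s/W$ add up to at most $1/2$. Multiplying and adding them, we store $\tilde P/W^k$ and $\tilde Q/W^k$, which also add up to at most $1/2$.

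All $F_s(x)$ and $\tilde F_s$ are at most $W$, so each product has error at most $k\xi W^{k-1}$. There are $q/k$ products, so $\tilde P=P(x)\pm1/6$ and $\tilde Q=Q(x)\pm1/6$. As $P(x)$ and $Q(x)$ are integers, $|\tilde P-\tilde Q|$ is at most $1/3$ if they are equal, and at least $2/3$ otherwise. Apply Lemma 12 with $t=1$ and $\theta=1/(9W^{2k})$. ∎

### A.5 Overall construction

It remains to express a formula as such an equation. Following Chen [3], we let one multiplication of integers act on many clauses at once, one for each prime.

**Proof of Lemma 5(a).** Arrange the clauses in a table with $\ell=\lceil N^{1/4}\rceil$ rows and $h=\lceil cN/\ell\rceil$ columns, repeating clauses to fill it. Let $p_1,\dots,p_h$ be the first $h$ primes greater than $\ell$, and let $M$ be their product. Then $\log M=O(N^{3/4}\log N)$.

Let $f_{s,a,t}$ indicate that the $t$-th literal of the clause in row $s$ and column $a$ is false. This is a function of the form $x_i$ or $1-x_i$. Define

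$$F_{s,t}=M+\sum_{a=1}^h\frac M{p_a}\,f_{s,a,t},\qquad P=\sum_{s=1}^{\ell}\prod_{t=1}^kF_{s,t}.$$

Each $F_{s,t}$ is a positive affine function, and

$$P\equiv(M/p_a)^k\sum_{s=1}^\ell\prod_{t=1}^kf_{s,a,t}\pmod{p_a}.$$

The factor $M/p_a$ is invertible modulo $p_a$. The sum counts the violated clauses in column $a$, so it is at most $\ell<p_a$. Hence $M$ divides $P(x)$ if and only if $x$ satisfies the formula.

Choose $H=O(N^{3/4}\log N)$ with $2^H\ge\ell\,((h+1)M)^k$, so that $0<P\le2^H$. With $H$ new bits $x'_i$, let

$$Q=M\Big(1+\sum_{i=0}^{H-1}2^ix'_i\Big),$$

padded with $k-1$ factors equal to 1. Then $P=Q$ has a solution if and only if the formula is satisfiable.

This equation has $N+H$ bits and $k(\ell+1)=O(N^{1/4})$ factors. We apply Lemma 13 with

$$m=\sqrt{2(N+H)}+O(1)=\sqrt{2N}+O(N^{1/4}\log N).\qquad∎$$

## Appendix B. A tester with small weights

We now prove Lemma 5(b). With small weights, we can no longer give each recorded bit its own coefficient. We can, however, give a common coefficient to all bits recorded at the same time, through the recovery rate of the bank that records them. We first bring the formula into a form where this is enough.

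### B.1 Arranging the formula in a matrix

Take one bit for each occurrence of a literal, and two slack bits for each clause. A clause becomes an equation $a+b+c=1+s+s'$. Consecutive occurrences of a variable are linked by $a=b$ or $a+b=1$, according to their signs. These equations are solvable if and only if the formula is satisfiable. Each equation has at most five bits, and each bit is in at most three equations.

Color the bits greedily with 13 colors, so that the bits of each equation have different colors. Split the color classes into $O(\sqrt N)$ *rows* of at most $\lceil\sqrt N\rceil$ bits each. Say that two equations conflict if they use bits from a common row. An equation conflicts with at most $15\lceil\sqrt N\rceil$ others, so a second greedy coloring splits the equations into $O(\sqrt N)$ conflict-free *columns*.

Each occurrence of a bit in an equation now has its own cell in a $q\times q$ matrix, where $2\le q=O(\sqrt N)$. Replace each occurrence by a new bit for its cell, and link the cells of each original bit by a chain of equalities. The original equations lie within columns, and the new ones lie within rows. Each row or column has at most $q$ equations.

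Finally, put a transposed copy of the matrix next to it, and move the row equations there. We obtain bits $x_{ij}$, with $i\le q$ and $j\le2q$, and the equivalent system

$$U_{s,j}=V_{s,j}\quad(s\le q,\ j\le2q),\qquad x_{ij}=x_{j,q+i}\quad(i,j\le q).\tag{3}$$

Each $U_{s,j}$ and $V_{s,j}$ is a sum of one to three distinct terms, and a term is either a bit of column $j$ or the constant 1. We fill unused positions with the equation $1=1$.

For $j\le q$, let $\omega_j=4^{-j}$ and $\omega_{q+j}=4^{-(q+1)j}$. For $1\le s\le q$, define the *basic sums*

$$U_s=\sum_{j\le2q}\omega_jU_{s,j},\quad V_s=\sum_{j\le2q}\omega_jV_{s,j},\quad A_s=\sum_{j\le q}\omega_jx_{sj},\quad A'_s=\sum_{i\le q}\omega_{q+i}\,x_{s,q+i}.$$

Furthermore, let $U_0=\sum_{i\le q}\omega_{q+i}A_i$ and $V_0=\sum_{j\le q}\omega_jA'_j$.

The $\omega_j$ are distinct powers of $1/4$, and so are the products $\omega_j\omega_{q+i}$ for $i,j\le q$. By the uniqueness of finite expansions in base 4, (3) holds if and only if $U_s=V_s$ for all $0\le s\le q$. All these numbers are multiples of $\tau=4^{-(q+1)^2}$. In each of them, the coefficients of the terms add up to less than 1.

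### B.2 The cascade

We use the path gadget with $m=3q$, $T=6q+2$ and $\eta=\tau^2$, and without hedged CDSs. Outside the gates of Lemma 10, all contracts have weight 1. The cascade has three parts.

1. After $g_1$, we store all $\omega_j$, the number $\tau$, the powers $\eta,\dots,\eta^T$, the tolerance $\theta=\tau^4/16$, and $\beta_j=\tau\omega_j\eta^{q+j}$ for $j\le2q$. Starting from $1/2$, this takes $O(q)$ multiplications.

2. We append $b_1,\dots,b_m$, with each $b_i$ preceded by a copy of $\alpha_i$. Thus $\lambda_i=\alpha_i$ and $\mu_i=0$. For each $j\le2q$, directly after $b_{q+j}$, we insert a blank gate and then the *reader* of column $j$. The only asset of this reader is a CDS from the source on the bank that stores $\beta_j$.

3. For each of the $4q$ basic sums, we append a copy of $\eta^T$ and then a collector with no external assets. For each term $\omega_jx_{ij}$ of the sum, the reader of column $j$ writes to the collector a CDS on $b_i$. For a constant term $\omega_j$, it writes a CDS on $b_{q+j}$.

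Only a reader could be the first bank to default out of turn. Before $b_1$ defaults, a reader has no liabilities. Afterwards, the reader of column $j$ has assets $\beta_j$. It writes at most $7q$ CDSs besides its trigger, and by (2), their total liability $\nu$ satisfies

$$\nu\le14q\,\alpha_m=14q\,\eta^{3q+2}\le\eta^{3q+1}\le\beta_j.$$

So the reader is solvent until its predecessor defaults. It then defaults in period $q+j$ with rate $\beta_j/(1+\nu)$, and it is settled.

Let $x_{ij}$ indicate whether $b_i$ is fresh at this moment. As before, every matrix $x$ arises from some ordering. Bank $b_{q+j}$ is always fresh at this moment, and supplies the constant 1. By Lemma 11, the payment for a term $\omega_jx_{ij}$ is positive, and equals

$$\frac{\beta_j\,y_{b_i}}{1+\nu}=\eta^T\tau\,\omega_j\cdot\frac{y_{b_i}/\alpha_{q+j}}{1+\nu}=\eta^T\tau\,\omega_j\,(x_{ij}\pm5m\eta).$$

Hence the collector of a basic sum $S$ defaults in turn and stores $1-\tau\tilde S$, where $\tilde S>0$ and $\tilde S=S\pm15q\tau^2$. With $O(q)$ further gates, we store $\tau\tilde U_s$ and $\tau\tilde V_s$ for all $0\le s\le q$, with the same error bound on $\tilde U_s$ and $\tilde V_s$. These numbers add up to at most $4(q+1)\tau\le1/2$.

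We apply Lemma 12 to these $q+1$ pairs. If (3) holds, then

$$\Delta\le\tau^2(q+1)(30q\tau^2)^2\le\theta.$$

Otherwise, some $U_s$ and $V_s$ differ by at least $\tau$, and

$$\Delta\ge\tau^2(\tau-30q\tau^2)^2\ge4\theta.$$

We have thus obtained a tester of length $O(q)=O(\sqrt N)$ with small weights. ∎

## Appendix C. Optimal play of a single bank

We now prove Theorem 9.

### C.1 Membership in PSPACE

The game has depth $O(n^2)$, so we can search it recursively, storing each position as its list of moves. From this list we must find the updatable banks, and at the end compare a rate to the threshold. With the clearing algorithm of [16], this takes polynomially many arithmetic operations and comparisons on rationals. The numbers may be exponentially long, but any decision computed in this way lies in the counting hierarchy, and hence in PSPACE [1].

### C.2 Hardness

Take a quantified 3-CNF formula with variables $u_1,\dots,u_t$, listed in the order of quantification. Let $m=t+3$. We identify $u_i$ with the bit $x_{1,i+2}$ if it is existential, and with $x_{2,i+2}$ if it is universal.

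For a clause, let $f_1,f_2,f_3$ indicate that its literals are false, and put $F_a=1+f_a$. Then

$$f_1f_2f_3=(F_1F_2F_3+F_1+F_2+F_3)-(F_1F_2+F_1F_3+F_2F_3+1).$$

Sum this over all clauses, and pad the products with factors equal to 1. This writes the number of violated clauses as $P-Q$, in the form required by Lemma 13. We take the resulting cascade, and let $v=b_1$.

Add a bank $w$ with external assets $1/2+\eta$, a debt of $\eta$ to $b_1$, and a CDS of weight 1 to the sink on $\bar z$. Also increase the debt of $b_1$ to the sink by $\eta$. The system remains acyclic. Until $w$ defaults, these changes have the same effect as setting $\mu_1=\eta$, which all estimates of Appendix A allow.

Bank $w$ can only default after the entire cascade. In an accepting ordering, it survives. By (2) and $\alpha_m=\eta$, the final loss of $v$ is then at most $(1+2\eta)\eta$. In a rejecting ordering, $w$ defaults with loss at least $1/10$. Since $l_v\le2$ and $\eta\le1/(200m)$, the final loss of $v$ is then at least

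$$(1-4m\eta)\,\eta+\frac{\eta}{20}>(1+2\eta)\,\eta.$$

So $v$ ends with a rate of at least $1-(1+2\eta)\eta$ exactly when the recorded assignment satisfies all clauses.

It remains to see who controls the bits. Throughout period $j=i+2$, bank $b_{j+1}$ is updatable. Thus $v$ can set $x_{1j}=1$ by making its correction at once, or $x_{1j}=0$ by passing for the whole period. Only the scheduler can end the period, so it can set $x_{2j}$ as it wishes. The variables are therefore chosen in the order of quantification, the existential ones by $v$ and the universal ones by the scheduler. Hence $v$ can guarantee the threshold if and only if the quantified formula is true. ∎
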